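\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\C}{\mathbb{C}}

\title{On hypergraph edge elimination for the Hermitian eigenvalue
problem: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hermitian matrix can be diagonalized by a sequence of rank-$1$
modifications. Kahl and Lang showed that, in the absence of cancellation,
the nonzero patterns in this process evolve by edge elimination in a
hypergraph, that this corresponds to symbolic Gaussian elimination on the
edge--edge adjacency matrix, and that minimizing the resulting fill-in is
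NP-hard. We prove all three statements from the spectral theorem and the
NP-completeness of vertex cover alone. The hard instances consist of the
stars of a graph and copies of their complements. They realize a
construction of Cao and Sandeep, and can be analyzed directly from the
elimination rule, without chordal graphs. By a separate argument we show
that fill-in minimization remains NP-hard when every edge initially has
two vertices, a case that Kahl and Lang left open.
\end{abstract}

\section{Introduction}

The divide-and-conquer method for Hermitian tridiagonal matrices
\cite{Cuppen} builds an eigendecomposition out of eigenproblems for
rank-$1$ modifications of diagonal matrices \cite{BNS}. Kahl and Lang
\cite{KL} carried this idea over to arbitrary Hermitian matrices and gave
it a symbolic phase. Their main result has three parts. Unless
cancellation occurs, the supports of the modifying vectors evolve by edge
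elimination in a hypergraph \cite[Theorem~4.5]{KL}. The intersections of
the hyperedges evolve by symbolic Gaussian elimination
\cite[Section~6]{KL}. Finally, for general hypergraphs it is NP-complete
to decide whether some ordering keeps the fill-in below a given bound
\cite[Section~7]{KL}. (We use the numbering of the arXiv version.)

In \cite{KL} the first part is derived from the secular equation and
deflation. The third part, which carries most of the difficulty, is
obtained by realizing any irreducible symmetric pattern as an edge--edge
adjacency matrix and then quoting Yannakakis's theorem on minimum fill-in
\cite{Yannakakis}. The simplest proof of that theorem that we know is due
to Cao and Sandeep \cite[Section~2]{CS}. With it, the argument runs
\[
 \text{vertex cover}\to\text{chordal completion}\to
 \text{node elimination}\to\text{edge elimination}.
\]
The first arrow uses the chordality of split graphs. The second uses the
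theorems that filled graphs are chordal and that chordal graphs can be
eliminated without fill \cite{Rose}. The third is the realization lemma
\cite[Lemma~7.1]{KL}.

In this work we go from vertex cover to edge elimination in one step. The
underlying construction is not new: the intersection graph of our
hypergraph is exactly the graph of Cao and Sandeep, and the inequality we
obtain is that of their Lemma~2.2. The simplification comes from writing
this graph as a family of sets and their complements and arguing on the
sets. Both bounds then follow in a few lines from the elimination rule,
and none of the auxiliary results just listed is needed. Encoding
adjacency by crossing bipartitions is itself an old idea from
phylogenetics; cf.\ Day and Sankoff \cite{DS}.

In Section~\ref{sec:alg} we recall the eigensolver. The three parts of the
result are proved in Sections~\ref{sec:hyper}, \ref{sec:gauss}
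and~\ref{sec:np}, the first one without the secular equation. That
completes the proof. Two supplements follow, on which it does not depend.
In Section~\ref{sec:cancel} we check that cancellation is exceptional if
the initial diagonal entries are distinct, and in Section~\ref{sec:true}
we answer the question on fill-in for ``true edges'' raised at the end of
\cite[Section~7]{KL}.

In all that follows $A\in\C^{n\times n}$ is Hermitian, $z(k)$ is the $k$th
entry of a vector $z$, and $\supp z=\{k\mid z(k)\neq0\}$.

\section{Successive rank-$1$ modifications}\label{sec:alg}

The eigensolver of \cite{KL} starts from any representation
\begin{equation}\label{eq:rep}
 A=D+\sum_{j=1}^{m}r_jz_jz_j^H
\end{equation}
with $D$ real and diagonal, $r_j\neq0$ real, and $z_j\neq0$. There is
always one whose supports are the edges of the graph of $A$. Indeed, for
each $a_{k,\ell}\neq0$ with $k>\ell$ take $r=|a_{k,\ell}|$ and the vector
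$z$ with $z(\ell)=1$, $z(k)=a_{k,\ell}/r$ and zeros elsewhere. The sum of
these terms $rzz^H$ agrees with $A$ off the diagonal.

If $x=\supp z$, then $D+rzz^H$ is the direct sum of a Hermitian block on
$x$ and a diagonal matrix on the other indices. By the spectral theorem
for that block, step (i) below can always be carried out.

\begin{algorithm}\label{alg}
Set $Q=I$. For $j=1,\dots,m$:
\begin{enumerate}
\item[(i)] With $x=\supp z_j$, write $D+r_jz_jz_j^H=Q_jD'Q_j^H$, where
$D'$ is diagonal and $Q_j$ is unitary and agrees with $I$ outside
$x\times x$.
\item[(ii)] Replace $D$ by $D'$, $Q$ by $QQ_j$, and $z_i$ by $Q_j^Hz_i$
for all $i>j$.
\end{enumerate}
\end{algorithm}

We say that \emph{cancellation} occurs in step $j$ if, for some $i>j$, the
vector $Q_j^Hz_i$ has a zero entry in $x$ although $z_i$ does not vanish
identically on $x$. Its absence is a standing assumption in
\cite[Remark~4.4]{KL}.

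\section{Edge elimination in hypergraphs}\label{sec:hyper}

The symbolic counterpart of Algorithm~\ref{alg} is the following process.

\begin{definition}
A \emph{hypergraph} is a finite family of nonempty subsets, called
\emph{edges}, of a finite vertex set. Repetitions are allowed. To
\emph{eliminate} an edge $x$, the \emph{pivot}, is to delete it and to
replace each remaining edge $e$ that intersects $x$ by $e\cup x$. Each
such replacement is called a \emph{merge}. Edges keep their names as they
grow.
\end{definition}

The hypergraph of \eqref{eq:rep} has the edges $e_j=\supp z_j$. Every
hypergraph arises in this way, as one sees by taking indicator vectors.

\begin{theorem}\label{thm:equiv}
Algorithm~\ref{alg} ends with an eigendecomposition $A=QDQ^H$. If
$e_1,\dots,e_m$ are eliminated alongside it, in this order, then after
step $j$ we have $\supp z_i\subseteq e_i$ for all $i>j$, with equality if
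no cancellation has occurred.
\end{theorem}

\begin{proof}
The identity $A=Q(D+\sum_{i>j}r_iz_iz_i^H)Q^H$ holds for $j=0$ and is
preserved by each step. For $j=m$ it is the first claim.

The matrix $Q_j^H$ reads and changes only the entries in $x=\supp z_j$.
Hence it fixes $z_i$ if $\supp z_i$ is disjoint from $x$. Otherwise the
new support lies in $\supp z_i\cup x$, and equals this set unless there is
cancellation. This is the elimination rule. As the rule preserves
inclusions, the second claim follows by induction.
\end{proof}

\section{Gaussian elimination and edge--edge adjacency}\label{sec:gauss}

The \emph{edge--edge adjacency matrix} $A_E$ of a hypergraph has the
entries $|e\cap f|$. A step of symbolic Gaussian elimination with pivot
$x$ marks position $(e,f)$ as nonzero whenever $(e,x)$ and $(x,f)$ are
nonzero, and then drops row and column $x$. The comparison with edge
elimination is as in \cite[Section~6]{KL}.

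\begin{theorem}\label{thm:gauss}
Eliminating the edge $x$ changes the nonzero pattern of $A_E$ by one step
of symbolic Gaussian elimination with pivot $x$.
\end{theorem}

\begin{proof}
If $e$ and $f$ both intersect $x$, then afterwards both contain $x$. If
one of them is disjoint from $x$, then $e\cap f$ does not change.
\end{proof}

Fix an elimination ordering. We say that two edges \emph{meet} if they
intersect at some time when both are still present. By
Theorem~\ref{thm:gauss}, the \emph{fill-in} $\varphi$ in the lower
triangle of $A_E$ is the number of initially disjoint pairs that meet.
Since edges never shrink, two edges meet if and only if the earlier one is
merged into the later one. So the number $\gamma$ of merges is the number
of pairs that meet, and
\begin{equation}\label{eq:gamma}
 \gamma=\varphi+\text{(number of initially intersecting pairs)}.
\end{equation}

\begin{remark}
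The ``number of growths'' is measured in \cite{KL} by the fill-in. One
could also read it as $\gamma$, or as the number $\gamma'$ of merges that
strictly enlarge an edge. For a triangle, $\varphi=0$, $\gamma=3$ and
$\gamma'=2$. The next theorem covers all three readings.
\end{remark}

\section{NP-completeness for hypergraphs}\label{sec:np}

A \emph{vertex cover} of a graph $\Gamma=(W,F)$ is a set of vertices that
contains an end of every edge. Let $\tau$ be the least size of a vertex
cover. Given $\Gamma$ and an integer $k$, it is NP-complete to decide
whether $\tau\le k$ \cite{Karp}.

\begin{theorem}\label{thm:np}
Given a hypergraph and an integer $K$, it is NP-complete to decide whether
some elimination ordering has $\varphi\le K$. The same holds for $\gamma$
and for $\gamma'$, and also if the edges are required to be distinct.
\end{theorem}

\begin{proof}
An ordering can be checked by carrying it out, so the problems are in NP.
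Let $\Gamma=(W,F)$ have $p\ge3$ vertices, and put $M=p^2$. On the vertex
set $V=W\cup F$ take, for each $v\in W$, the \emph{star}
\[
 S_v=\{v\}\cup\{f\in F\mid v\text{ is an end of }f\}
\]
and $M$ copies of its complement $T_v=V\setminus S_v$. For $u\neq v$, the
set $T_u$ intersects $S_v$ (in $v$) and $T_v$ (in any third element of
$W$), while $S_u$ intersects $S_v$ exactly when $uv\in F$. We claim that
\begin{equation}\label{eq:vc}
 M\tau\le\min\varphi<M(\tau+1).
\end{equation}

\emph{Upper bound.} Begin with the stars of the vertices $v$ outside a
minimum cover. They are pairwise disjoint, so each such $S_v$ is
eliminated before it or any copy of $T_v$ has changed. Fill-in can thus
come only from the other $M\tau$ complementary pairs and from the
$\binom p2<M$ pairs of stars.

\emph{Lower bound.} For any ordering, let $C$ be the set of those $v$ for
which $S_v$ meets all copies of $T_v$. Then $\varphi\ge M|C|$. Suppose
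that $uv\in F$ has no end in $C$, and choose pairs $\{S_u,T_u\}$ and
$\{S_v,T_v\}$, each consisting of two edges that do not meet. The first of
these four edges to be eliminated intersects both members of the other
pair, and so makes them meet. This contradiction shows that $C$ is a
cover.

By \eqref{eq:vc}, $\tau\le k$ if and only if $\min\varphi\le M(k+1)-1$.
This proves hardness for $\varphi$, and by \eqref{eq:gamma} for $\gamma$.
Finally, give each edge a new vertex of its own. The edges become
distinct, and by Theorem~\ref{thm:gauss} the same pairs meet as before.
Every merge now adds the new vertex of the pivot to an edge that lacked
it, so $\gamma'=\gamma$.
\end{proof}

Theorems~\ref{thm:equiv}, \ref{thm:gauss} and~\ref{thm:np} together are
the result of Kahl and Lang. The next two sections go beyond it.

\section{Absence of cancellation}\label{sec:cancel}

The classical eigenvector formula for rank-$1$ modifications \cite{BNS}
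shows that equality is the typical case in Theorem~\ref{thm:equiv}.

\begin{lemma}
Suppose that the diagonal entries of $D$ in \eqref{eq:rep} are distinct.
Then no cancellation occurs, provided that each $r_j$ avoids a finite set
determined by the current $D$ and $z_j,\dots,z_m$ at the start of step
$j$.
\end{lemma}

\begin{proof}
Assume inductively that the current diagonal entries $d_k$ are distinct,
and write $r=r_j$, $z=z_j$, $x=\supp z$. Let $u$ be a column of $Q_j$ with
index in $x$ and eigenvalue $\lambda$. Then
$(\lambda-d_k)u(k)=r(z^Hu)z(k)$. If $z^Hu=0$, then $u$ has just one
nonzero entry, which lies in $x$; this contradicts $z^Hu=0$. Hence on $x$
the vector $u$ is a nonzero multiple of $(z(k)/(\lambda-d_k))_k$, and
\[
 r\sum_{k\in x}\frac{|z(k)|^2}{\lambda-d_k}=1 .
\]
So the eigenvalues of the block are simple, and a given $\lambda$ occurs
for at most one $r$. If $\supp z_i$ intersects $x$, then the entry
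$u^Hz_i$ is a nonzero multiple of
$\sum_{k\in x}\overline{z(k)}z_i(k)/(\lambda-d_k)$. This rational function
of $\lambda$ has a pole, hence only finitely many zeros. Exclude the
finitely many $r$ for which some $\lambda$ is such a zero or equals a
$d_k$ with $k\notin x$. Then the step has no cancellation, and the new
diagonal entries are again distinct.
\end{proof}

\section{NP-completeness for true edges}\label{sec:true}

The edges in Section~\ref{sec:np} are large. If each modification is to
remove a single pair of off-diagonal entries, then the initial hypergraph
is a simple graph, and $A_E$ has the pattern of its line graph. Node
elimination in line graphs was related to edge contraction by Markov and
Shi \cite{MS}, and the non-crossing cuts used below are close to the tree
embeddings of Harvey and Wood \cite{HW}. Those works concern width; we
have not found the corresponding hardness result for fill-in in the
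literature.

Like Yannakakis \cite{Yannakakis}, we start from linear arrangement. For a
simple graph $\Gamma=(W,F)$ with $p$ vertices and $q$ edges, let $L$ be
the minimum of $\sum_{ab\in F}|\pi(a)-\pi(b)|$ over all bijections
$\pi\colon W\to\{1,\dots,p\}$. Given $\Gamma$ and $k$, it is NP-complete
to decide whether $L\le k$ \cite{GJS}.

Assume $p\ge3$ and put $M=(p+q)^2$. Form a multigraph $H$ from $\Gamma$ by
adding two vertices $s,t$ and joining each of them to each $v\in W$ by $M$
parallel edges, called \emph{links}. Subdividing every link once gives a
simple graph $G$. The \emph{pieces} of a link are its two halves in $G$,
and an edge in $F$ is its own only piece. For a link $e$ with end
$v\in W$, let $d(e)=2M+\deg_\Gamma v$ be the degree of $v$ in $H$. Put
\[
 B=\binom{|E(H)|}{2}+\sum_{\text{links }e}d(e),
 \qquad
 R=M^2\binom p2+Mq(p-1).
\]

\begin{lemma}\label{lem:upper}
Some elimination ordering of $G$ has $\gamma\le B-R+ML$.
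\end{lemma}

\begin{proof}
First eliminate, for each link $e$, the half at its end $v\in W$. The
pivot consists of $v$ and the midpoints of the links at $v$ treated so
far, including $e$. It intersects exactly one remaining piece of each edge
of $H$ at $v$, and nothing else, so it causes $d(e)$ merges. After these
steps one piece of each edge of $H$ remains, and two of them intersect
exactly when the edges share an end. By Theorem~\ref{thm:gauss} we may
count the remaining merges in $H$.

Number $W$ as $v_1,\dots,v_p$ according to an optimal $\pi$. In round
$i=1,\dots,p$ eliminate the links $sv_i$ and the edges $v_hv_i\in F$ with
$h<i$. Eliminate the links at $t$ last. Up to the end of round $i$ all
pivots lie in $\{s,v_1,\dots,v_i\}$, and edges with no end in this set are
unchanged. So the following pairs do not meet: links $sv_i$ and $tv_j$
with $i<j$; an edge $ab\in F$ and a link $su$ with $u$ before both $a$ and
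$b$; an edge $ab\in F$ and a link $tu$ with $u$ after both. The number of
these pairs is
\begin{equation}\label{eq:count}
 M^2\binom p2+M\sum_{ab\in F}\bigl(p-1-|\pi(a)-\pi(b)|\bigr),
\end{equation}
which equals $R-ML$.
\end{proof}

For the converse, fix any ordering of $G$. Call two edges of $H$
\emph{separated} if no piece of one meets a piece of the other, and let
$\sigma$ be the number of separated pairs.

\begin{lemma}\label{lem:subdiv}
We have $\gamma\ge B-\sigma$.
\end{lemma}

\begin{proof}
For a link $e$ and an edge $f\neq e$ of $H$, write $f\to e$ if some piece
of $f$ meets both halves of $e$. We show that each link $e$, say $e=sv$,
has at least $d(e)-1$ such edges $f$.

There are $d(e)-1$ edge-disjoint paths from $v$ to $s$ in $H-e$. Take the
other $M-1$ links $vs$, one path $vus$ for each neighbor $u$ of $v$ in
$\Gamma$, and $M$ paths $vtws$ with $w\in W\setminus\{v\}$, using no $w$
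more than $M-1$ times. Each path forms with $e$ a cycle in $G$. When an
edge of this cycle is eliminated, its two neighbors come to intersect, so
consecutive survivors always intersect. Continue until only three survive
or a half of $e$ is eliminated. In either case a third edge of the cycle
meets both halves of $e$. Thus each path contains an $f$ with $f\to e$.

Now let $e,f$ be distinct and not separated. The number of meetings
between a piece of $e$ and a piece of $f$ is at least $1$, $2$ or $3$
according as none, one or both of $f\to e$ and $e\to f$ hold. Sum over
these pairs, and add one meeting for the two halves of each link.
\end{proof}

\begin{lemma}\label{lem:sep}
We have $\sigma<R-ML+M$.
\end{lemma}

\begin{proof}
Once a pivot $x$ has been eliminated, every remaining edge contains $x$ or
is disjoint from it, and unions preserve this property. Hence any two
pivots are nested or disjoint. Each pivot defines a \emph{cut} of
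$W\cup\{s,t\}$ into two sides, its inside and its outside. No two of these
cuts \emph{cross}; that is, some side of one is disjoint from some side of
the other. We write $ab|cd$ for a cut with $a,b$ on one side and $c,d$ on
the other.

If $e=ab$ and $f=cd$ are separated, then there is a cut $ab|cd$. To see
this, suppose that $e$ loses its last piece before $f$ does. The first
half of a link to be eliminated is merged into the second. So the last
piece of $e$, as a pivot, contains $a$ and $b$, while the remaining pieces
of $f$ are disjoint from it and cover $c$ and $d$.

Consider the cuts with $s$ and $t$ on different sides. As they do not
cross, their sides containing $s$ are nested. Choose a numbering $\pi$ of
$W$ such that each of these sides consists of $s$ and an initial segment.
Two links can then be separated only if they are $su$ and $tv$ with
$\pi(u)<\pi(v)$. If for some such $u,v$ there is no cut $su|tv$, then
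\[
 \sigma\le M^2\binom p2-M^2+2Mpq+\binom q2<M^2\binom p2\le R-ML,
\]
because $\binom q2<M$, $2pq+1\le M$ and $L\le q(p-1)$.

Otherwise there is no cut $st|ab$ with $ab\in F$, since it would cross
$sa|tb$ or $sb|ta$. So if $ab$ is separated from a link $su$, the cut
$su|ab$ has $t$ on the side of $a$ and $b$, and $u$ precedes both.
Likewise, if $ab$ is separated from a link $tu$, then $u$ follows both.
Thus all separated pairs that involve a link are counted by
\eqref{eq:count}, which is at most $R-ML$ for every $\pi$. Fewer than $M$
pairs involve no link.
\end{proof}

\begin{theorem}\label{thm:true}
Given a simple graph and an integer $K$, it is NP-complete to decide
whether some edge elimination ordering has $\varphi\le K$. The same holds
for $\gamma$.
\end{theorem}

\begin{proof}
Membership in NP was noted above. The three lemmas give
\[
 B-R+M(L-1)<\min\gamma\le B-R+ML .
\]
Hence $L\le k$ if and only if $\min\gamma\le B-R+Mk$. The graph $G$ and
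the numbers $B$ and $R$ are computable in polynomial time, and
\eqref{eq:gamma} transfers the result to $\varphi$.
\end{proof}

\section{Concluding remarks}

The result of Kahl and Lang rests on two elementary facts. A rank-$1$
modification of a diagonal matrix can be diagonalized within the support
of its vector, and eliminating an edge makes all edges that intersect it
intersect each other. The first fact gives the hypergraph model, which is
exact in the absence of cancellation. The second gives the link to
Gaussian elimination and, applied to two stars and their complements, the
hardness of fill-in minimization. By Theorem~\ref{thm:gauss}, the argument
of Section~\ref{sec:np} also proves Yannakakis's theorem for elimination
orderings without reference to chordal graphs.

Theorem~\ref{thm:true} says that minimum fill-in is NP-complete on line
graphs. It makes no claim about $\gamma'$, because the additional vertices
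used in Section~\ref{sec:np} are not available when every edge must start
with two vertices.

\end{document}
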